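# The Price of Small Gaps: Critical Leverage of Dirichlet Sampling in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet Sampling explores by re-weighting the $n$ rewards of an arm together with a bonus, whose size is set by a *leverage* $\rho_n$. Baudry, Saux and Maillard (2021) obtained $O(\log T\log\log T)$ regret on light-tailed arms with any slowly growing leverage, and logarithmic regret under an extra condition by truncating the upper tail. We determine how far these guarantees can be improved. There is a critical leverage, which we identify. Below it, no truncation keeps the regret polynomial in $\log T$ and in the inverse gap $1/\Delta$. Above it, the untruncated algorithm does so. For Gaussian arms it equals $2\sqrt{\pi\log n}-\pi$, and the additive constant is sharp. The recommended tuning $\sqrt{\log(1+n)}$ is therefore subcritical, and its regret bound hides a constant $\exp(\Delta^{1-4\pi+o(1)})$. We also compute the best regret compatible with a polynomial dependence on the gap. Its order is $\log T\sqrt{\log\log T}$ for Gaussian noise and $\log T\log\log T$ for exponential noise, with exact constants, and $(\log T)^{\alpha/(\alpha-1)+o(1)}$ for Pareto noise of index $\alpha>2$. Finally, every constant leverage has polynomial regret on some pair of exponential arms.

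## 1 Introduction

In a $K$-armed stochastic bandit, each pull of arm $k$ returns an independent reward from an unknown law $\nu_k$ with mean $\mu_k$. Let arm $1$ be the unique best arm, let $\Delta_k=\mu_1-\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ up to time $T$. The learner wants a small *regret*
$$\mathcal R_T=\sum_{k=2}^K\Delta_k\,\mathbb E[N_k(T)].$$
On suitably restricted families of laws, the optimal growth is logarithmic (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). On all light-tailed laws, sub-polynomial regret forces $\mathcal R_T/\log T\to\infty$ (Ashutosh et al., 2021; see also Hadiji and Stoltz, 2023).

**Overview of existing results.** Baudry, Saux and Maillard (2021), hereafter BSM, built *Dirichlet Sampling* (DS) from the algorithm of Riou and Honda (2020) and the duels of Chan (2020). They gave two versions for unbounded rewards.

- *Robust* DS (RDS) uses a leverage $\rho_n\to\infty$. Its regret is $O(\log T\log\log T)$ on light-tailed arms when $\rho_n=O(\log n)$. BSM recommend $\rho_n=\sqrt{\log(1+n)}$.
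- *Quantile* DS (QDS) uses a constant leverage and replaces the largest rewards by their average. Its regret is logarithmic under a condition on the arms.

Later work sharpened the deviation bounds for Dirichlet averages with prior mass at both ends of a bounded support (Belomestny et al., 2023), and designed a sampler for known moment bounds (Baudry, Suzuki and Honda, 2023). Outside DS, regret arbitrarily close to logarithmic follows from inflated confidence bounds (Ashutosh et al., 2021) or forced exploration (Gupta, Sethi and Agrawal, 2026).

The closest negative results are those of Fan and Glynn (2021) and Do and Nguyen (2026). By a change of measure, they show that algorithms with a fixed logarithmic exploration budget have polynomial regret on laws for which that budget is too small. We also use a change of measure. However, RDS has sub-polynomial regret on every light-tailed instance, so the failure we study is a transient one. Locating it requires bounds that are tight up to polynomial factors.

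**Motivations.** The guarantee of RDS holds however slowly the leverage grows, and truncation limits the influence of the largest rewards. This suggests that the factor $\log\log T$ could be reduced at will. BSM argue that untruncated data rule out logarithmic regret, but they give no matching regret lower bound, and their remainder terms are not explicit in the gap. To our knowledge, neither point has been settled since. We show that the two are linked: lowering the leverage past a precise point makes the remainder explode as the gap shrinks.

**Outline.** Section 2 defines a class of strategies containing RDS and QDS. Section 3 gives a lower bound for the whole class (Theorem 1) and an upper bound for RDS (Theorem 2), which together identify the critical leverage. It then gives the exact first-order regret (Theorem 3). Section 4 applies these results to standard noise models, including heavy upper tails with finite variance; BSM left heavy tails for future work. All proofs are in the appendices.

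## 2 Dirichlet Sampling Algorithms

**Round-based algorithm.** Every arm is pulled in round $1$. After each round, the *leader* is the most pulled arm, with ties going to the best empirical mean. Each arm with strictly fewer pulls is a *challenger* and plays a duel against the leader's empirical mean $\mu$, which we call the *threshold*. The next round pulls all winners, or the leader if there are none.

As in BSM, $T$ counts rounds. The regret after $T$ pulls lies between $\mathcal R_{\lfloor T/K\rfloor}$ and $\mathcal R_T$.

**Challenger's index.** A challenger with rewards $X=(X_1,\dots,X_n)$ first forms an *averaged sample* $\widetilde X$. This is the image of $X$ under a doubly stochastic matrix, which may depend on $X$. The challenger wins if its empirical mean is at least $\mu$, or if
$$w_0(\mu+\hat b)+\sum_{i=1}^n w_i\widetilde X_i\ \ge\ \mu,\qquad\text{where}\quad \hat b=\frac{\rho_n}{n}\sum_{i=1}^n(\mu-X_i)_+ .$$
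Here $(w_0,\dots,w_n)$ is a fresh uniform point of the simplex, and $\mu+\hat b$ is the *bonus*.

We call any such algorithm a **leverage strategy**. RDS is the case $\widetilde X=X$ and $\rho_n\to\infty$. By the aggregation property of Dirichlet weights, QDS is the case where $\rho_n$ is constant and a fixed fraction of the largest rewards is replaced by its mean.

## 3 Regret Analysis and Technical Results

Unless stated otherwise, $\nu_k$ is the law of $\mu_k+\xi$ for a noise $\xi$ unknown to the learner. We write $x_-=\max(-x,0)$. Two conditions hold throughout.

**Condition (A1) [Noise].** $\mathbb E\xi=0$, $0<\sigma^2=\mathbb E\xi^2<\infty$, and $\mathbb Ee^{-t\xi}<\infty$ for some $t>0$.

**Condition (A2) [Leverage].** The sequence $(\rho_n)$ is positive, non-decreasing and $o(\sqrt n)$.

Condition (A1) covers all non-degenerate light-tailed laws, and also finite-variance laws bounded from below. The noise enters our results through
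$$m=\mathbb E[\xi_-],\qquad v=\mathbb E[\xi_-^2],\qquad a^\star=\frac vm,\qquad H(x)=\mathbb E(\xi-x)_+,\qquad \Delta_k^+=\mathbb E(\Delta_k-\xi)_+ .$$
Note that $H(0)=m\le a^\star$ and $\Delta_k^+\ge m$. Also, $xH(x)\le\mathbb E[\xi^2\mathbf 1(\xi>x)]$ for $x>0$, so $xH(x)\to0$.

Let $\hat\mu_{k,n}$ be the mean of the first $n$ rewards of arm $k$. Let $p_{k,n}(\mu)$ be the probability, given these rewards, of winning a duel against the threshold $\mu$. The following decomposition parallels that of BSM, but needs no exponential concentration.

**Proposition 1 (Regret decomposition under finite variance).** *Let $0<\Delta\le\min_{k\ge2}\Delta_k$ and $0<\epsilon\le\Delta/4$. Every leverage strategy satisfies, for $k\ge2$,*
$$\mathbb E[N_k(T)]\le \sum_{n=1}^T\mathbb E\min\{1,\,2Tp_{k,n}(\mu_1-\epsilon)\}+4\sum_{n\ge1}D_n+\frac{8K^2\sigma^2}{\epsilon^2}+2,$$
*where*
$$D_n=\mathbb E\left[\frac{\mathbf 1(\hat\mu_{1,n}<\mu_1-\Delta/2)}{p_{1,n}(\mu_1-\Delta/2)}\right].$$

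The first sum gives the first-order regret. The second measures how long the best arm waits after an unlucky sample, and this is where the transition occurs.

### 3.1 Technical tools: two-sided bounds on the boundary crossing probability

Fix a sample of size $n$ and a threshold $\mu$. Write $p(\mu)$ for the winning probability, and set
$$\rho=\rho_n,\qquad Y_i=\mu-X_i,\qquad \Pi(\lambda)=\prod_{i=1}^n(1+\lambda Y_i)_+\quad(\lambda\ge0).$$

**Lemma 1 (Basic bounds).** *For every leverage strategy:*

1. *$p(\mu)\ge(1+1/\rho)^{-n}\ge e^{-n/\rho}$, and $\Pi(\lambda)\le e^{n/\rho}$ whenever $\lambda\hat b\le1$.*
2. *$p(\mu')\le2p(\mu)$ for all $\mu'\ge\mu$.*
3. *If $\lambda\hat b<1$, then $p(\mu)\,\Pi(\lambda)\le(1-\lambda\hat b)^{-1}$.*
4. *If $\sum_iY_i>0$, then $-\log p(\mu)\le\big(\sum_iY_i+\|Y\|_2\big)/\hat b$.*

Items 1 and 3 extend bounds of BSM and of Riou and Honda (2020) to averaged samples. The next lemma shows that item 3 is nearly tight, with no assumption on the data.

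**Lemma 2 (Reverse Chernoff bound).** *If $\widetilde X=X$ and $\sum_iY_i>0$, then*
$$\frac1{p(\mu)}\le e\Big(1+\frac n\rho\Big)\max_{0\le\lambda\le1/\hat b}\Pi(\lambda).$$

### 3.2 Theoretical limits of Dirichlet Sampling algorithms

For a parameter $a>0$, set $b_n=m\rho_n+a$.

**The cost of a small gap.** Lemmas 1 and 2 suggest that the best arm waits for about $\Pi(1/b_n)$ rounds. The expectation of this product grows exponentially in $n$ once $H(b_n)$ exceeds the gap. The quantity $H(b_n)$ is the part of the mean that lies beyond the reach of the bonus. The next two theorems make this precise.

**Theorem 1 (Lower bound for all leverage strategies).** *Fix $a>a^\star$. There are $c>0$ and $n_0$, depending only on the noise, $(\rho_n)$ and $a$, with the following property. Let $K=2$, let $\nu_1$ be the law of $\mu_1+\xi$, and let $\nu_2$ be any law with mean $\mu_1-\Delta$ and variance at most $\sigma^2$. If $n\ge n_0$, $0<\Delta\le H(b_n)/2$ and $T\ge n+e^{n/\rho_n}$, then for every choice of averaging,*
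$$\mathcal R_T\ \ge\ \frac{c\,\Delta^3}{b_n}\exp\left(\frac{n\,(H(b_n)-2\Delta)}{2b_n}\right).$$

**Theorem 2 (Upper bound for RDS).** *Fix $0<a<a^\star$, and let*
$$\Lambda(\delta)=\sup_{n\ge1}\frac{n\,(H(b_n)-\delta)_+}{b_n}.$$
*There are $C,\Delta_0>0$, depending only on the noise, $(\rho_n)$, $a$ and $K$, with the following property. If $0<\Delta\le\Delta_0$ and all gaps are at least $\Delta$, then RDS satisfies, for all $k\ge2$ and $T\ge2$,*
$$\mathbb E[N_k(T)]\le \frac{C\log^2T}{\Delta^2}+\frac{C}{\Delta^{6}}\,e^{\Lambda(\Delta/16)} .$$

Call a strategy **gap-polynomial** for the noise $\xi$ if there are $C,\Delta_0>0$ such that, on two arms with any gap $\Delta\le\Delta_0$,
$$\mathcal R_T\le C\,(\Delta^{-1}\log T)^C\qquad\text{for all }T\ge2 .$$
This is much weaker than the usual bound of order $\Delta^{-1}\log T$.

**Corollary 1 (Critical leverage).** *Consider the condition*
$$J_n(a):=\frac{n\,H(m\rho_n+a)}{m\rho_n+a}=O(\log n).\tag{1}$$
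*If a leverage strategy is gap-polynomial, then (1) holds for every $a>a^\star$. If $\rho_n\to\infty$ and (1) holds for some $a\in(0,a^\star)$, then RDS is gap-polynomial.*

**The first-order term.** For $\beta>0$, let $L_T=\log T\,(\log\log T)^{1/\beta}$. Exact constants require a regular tail.

**Condition (A3) [Weibull-type tail].** For some $s>0$, $-\log\mathbb P(\xi>x)\sim(x/s)^\beta$ as $x\to\infty$.

**Theorem 3 (First-order regret).** *Fix a bandit and let $T\to\infty$.*

1. *A leverage strategy with $\liminf\rho_n/(\log n)^{1/\beta}\ge\gamma$ has $\liminf\mathcal R_T/L_T\ge\gamma\sum_{k\ge2}\Delta_k^+$. If $\rho_n\ge n^r$ for large $n$, with $0<r<1/2$, then $\mathcal R_T=\Omega\big((\log T)^{1/(1-r)}\big)$.*
2. *Assume (A3) and $\widetilde X=X$. Replace the bonus by any data-dependent value that is at least $\mu$. If every arm is almost surely pulled infinitely often, then $\liminf\mathcal R_T/L_T\ge(K-1)s$.*
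3. *Under (A3), RDS with $\rho_n/(\log n)^{1/\beta}\to\gamma\in[0,\infty)$ satisfies*
$$\mathcal R_T\sim L_T\sum_{k\ge2}\max\{\gamma\Delta_k^+,\ s\}.$$
4. *If $\mathbb P(\xi>x)=O(x^{-\alpha})$ with $\alpha>2$, then RDS with $\rho_n=n^{1/\alpha}$ has $\mathcal R_T=\Theta\big((\log T)^{\alpha/(\alpha-1)}\big)$.*

By item 2, redesigning the bonus alone cannot improve the order $L_T$. The next section shows that averaging alone cannot improve it either, unless the strategy stops being gap-polynomial.

## 4 Application to standard noise models

On two arms with gap $\Delta$, let $\Gamma(\Delta)=\sup_{T\ge2}\mathcal R_T/\log^2T$. Any bound $\mathcal R_T\le A\log T\log\log T+B$ valid at all horizons needs $A+B$ of order at least $\Gamma(\Delta)$.

**Corollary 2 (The two sides of the transition).** *Assume (A3).*

1. *Let $\rho_n\sim\gamma(\log n)^{1/\beta}$, with $\theta:=(m\gamma/s)^\beta\in(0,1)$. As $\Delta\to0$, every leverage strategy has*
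$$\Gamma(\Delta)\ge\exp\big(\Delta^{1-1/\theta+o(1)}\big),$$
*and equality holds for RDS.*
2. *Every gap-polynomial leverage strategy has $\liminf\rho_n/(\log n)^{1/\beta}\ge s/m$, and hence*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{L_T}\ge\frac sm\sum_{k\ge2}\Delta_k^+ .$$

For Gaussian noise of any variance, $\beta=2$ and $s/m=2\sqrt\pi$. The tuning $\rho_n=\sqrt{\log(1+n)}$ thus has $\theta=1/(4\pi)$, and for RDS
$$\Gamma(\Delta)=\exp\big(\Delta^{-(4\pi-1)+o(1)}\big),\qquad 4\pi-1\approx11.57 .$$

**Optimal tuning.** Below, *optimal* means gap-polynomial with the smallest first-order regret among gap-polynomial leverage strategies.

**Corollary 3 (Three noise models).**

1. ***Gaussian noise.*** *Let $t=\liminf\big(\rho_n-2\sqrt{\pi\log n}+\pi\big)$. If $t>0$, RDS is gap-polynomial. If $t<0$, no leverage strategy is. RDS with $\rho_n=2\sqrt{\pi\log(1+n)}$ is optimal, and*
$$\mathcal R_T\sim2\sqrt\pi\sum_{k\ge2}\Delta_k^+\ \log T\sqrt{\log\log T}.$$
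2. ***Centred exponential noise.*** *The condition $\rho_n\ge e\log n-2e\log\log n-O(1)$ is necessary for a leverage strategy to be gap-polynomial, and sufficient for RDS. RDS with $\rho_n=e\log(1+n)$ is optimal, and*
$$\mathcal R_T\sim e\sum_{k\ge2}\Delta_k^+\ \log T\log\log T.$$
3. ***Pareto-type noise.*** *Let $\mathbb P(\xi>x)=\Theta(x^{-\alpha})$ with $\alpha>2$. The corresponding necessary and sufficient condition is $\rho_n=\Omega\big((n/\log n)^{1/\alpha}\big)$. Every gap-polynomial leverage strategy has $\mathcal R_T\ge(\log T)^{\alpha/(\alpha-1)-o(1)}$. RDS with $\rho_n=n^{1/\alpha}$ is gap-polynomial and attains this exponent.*

**Unknown tails.** A practitioner may want one tuning for a whole class of noises.

**Corollary 4 (Universal tunings).**

1. *A leverage strategy that is gap-polynomial for every light-tailed noise has $\rho_n/\log n\to\infty$. It then has $\mathcal R_T/(\log T\log\log T)\to\infty$ on every bandit satisfying (A1). Conversely, RDS with $\rho_n/\log n\to\infty$ is gap-polynomial for every light-tailed noise.*
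2. *RDS with $\rho_n=\sqrt{n/\log(1+n)}$ is gap-polynomial for every noise satisfying (A1), with regret $O(\log^2T)$. Every leverage strategy that is gap-polynomial for all these noises has $\mathcal R_T\ge(\log T)^{2-o(1)}$.*

**Constant leverage.** When the leverage does not grow, the failure persists at all large horizons.

**Corollary 5 (Polynomial regret of QDS).** *Let $\rho_n=\rho$ and let $\xi$ be unbounded above. Set $b=m\rho+a$ with $a>a^\star$. On the bandits of Theorem 1 with $0<\Delta\le H(b)/4$, every leverage strategy has*
$$\mathcal R_T=\Omega\big(T^{\rho H(b)/(4b)}\big).$$

This applies to exponential arms with means $1$ and $1-\Delta$. BSM present exponential laws as an example for QDS, and check their condition numerically for one pair of means. Corollary 5 shows that no choice of quantile and leverage gives logarithmic regret on the whole family.

## 5 Conclusion

The leverage of Dirichlet Sampling has a critical growth rate, given by (1). Tuning RDS at this rate yields the best regret that any leverage strategy can reach with a polynomial dependence on the gap. Truncating the upper tail does not lower the critical rate.

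These are limits of DS, and other algorithms escape them. For example, R-UCB is gap-polynomial on Gaussian arms with regret arbitrarily close to logarithmic (Ashutosh et al., 2021). Our lower bounds come from rare events at very long horizons, so they do not conflict with the experiments of BSM. They also leave open what can be gained by changing the bonus and the averaging together, or by changing the law of the weights.

## A Notation and classical results

The reward streams of all arms are drawn in advance, independently of each other and of the Dirichlet weights. The constants $c,C>0$ may change from line to line. We use three classical facts, in which the $Z_i$ are i.i.d. and $S_j=Z_1+\dots+Z_j$.

- **(F1)** If $Z_1$ is integrable, then $\mathbb E[Z_1\mathbf 1(\inf_{j\ge1}S_j<0)]\le0$ (maximal ergodic theorem; Garsia, 1965).
- **(F2)** If $\mathbb EZ_1=-\delta<0$, then $\mathbb E\sup_{j\ge0}S_j\le\operatorname{Var}(Z_1)/(2\delta)$ (Kingman, 1962).
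- **(F3)** A convolution of log-concave densities is log-concave, and a log-concave density has a log-concave survival function (Prékopa, 1973).

Consider i.i.d. variables $V_i$ with variance at most $\sigma^2$. Let $\tau^+$ be the last $n$ at which their average exceeds $\mathbb EV_1+\epsilon$, or $0$ if there is none. With $Z_i=V_i-\mathbb EV_1-\epsilon/2$, we have $\epsilon\tau^+/2\le\sup_jS_j$. Hence (F2) gives
$$\mathbb E\tau^+\le2\sigma^2/\epsilon^2.\tag{2}$$

## B Technical results on the Dirichlet distribution

Let $E_0,\dots,E_n$ be independent standard exponential variables, and let $\widetilde Y_i=\mu-\widetilde X_i$. Uniform Dirichlet weights are normalized exponentials. So when $\sum_iY_i>0$, we have $\hat b>0$ and
$$p(\mu)=\mathbb P(S\ge0),\qquad S=E_0\hat b-\sum_{i=1}^nE_i\widetilde Y_i .$$
Double stochasticity gives $\sum_i\widetilde Y_i=\sum_iY_i$. By Jensen's inequality, it also gives $\sum_i\phi(\widetilde Y_i)\le\sum_i\phi(Y_i)$ for convex $\phi$.

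**Proof of Lemma 1.** We always have $\Pi(\lambda)\le\exp(\lambda\sum_i(Y_i)_+)=e^{\lambda\hat bn/\rho}$, which proves the second half of item 1. If $\sum_iY_i\le0$, then $p(\mu)=1$, and $\Pi(\lambda)\le1$ by the AM–GM inequality. Items 1–3 follow in this case. Assume now that $\sum_iY_i>0$.

*Item 1.* By AM–GM and $\sum_i(\widetilde Y_i)_+\le n\hat b/\rho$,
$$p(\mu)\ge\mathbb P\Big(E_0\hat b\ge\sum_iE_i(\widetilde Y_i)_+\Big)=\prod_i\big(1+(\widetilde Y_i)_+/\hat b\big)^{-1}\ge(1+1/\rho)^{-n}.$$

*Item 2.* Raising the threshold by $t\ge0$ raises each $\widetilde Y_i$ by $t$, and raises $\hat b$ by at most $\rho t$. So $S$ changes by at most $t(\rho E_0-\sum_{i\ge1}E_i)$. With item 1, this gives
$$p(\mu+t)\le p(\mu)+\mathbb P\Big(\rho E_0\ge\sum_{i\ge1}E_i\Big)=p(\mu)+(1+1/\rho)^{-n}\le2p(\mu).$$

*Item 3.* We may assume $\Pi(\lambda)>0$. Then every $1+\lambda\widetilde Y_i$ is positive, and their product is at least $\Pi(\lambda)$ by concavity of the logarithm. The claim follows from
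$$p(\mu)\le\mathbb Ee^{\lambda S}=(1-\lambda\hat b)^{-1}\prod_i(1+\lambda\widetilde Y_i)^{-1}.$$

*Item 4.* Let $U=\sum_iE_i\widetilde Y_i$. By Jensen's inequality, $p(\mu)=\mathbb Ee^{-U_+/\hat b}\ge e^{-\mathbb EU_+/\hat b}$. The variable $U$ has mean $\sum_iY_i>0$ and variance $\|\widetilde Y\|_2^2\le\|Y\|_2^2$. Hence $\mathbb EU_+\le\sum_iY_i+\|Y\|_2$. ∎

**Proof of Lemma 2.** We use the principle that the Chernoff bound is nearly tight for log-concave laws (see Brazitikos and Chasapis, 2024), in a form that we prove directly.

The function $G(x)=\mathbb P(S\ge x)$ is positive, continuous and non-increasing. By (F3), it is log-concave. So there is $\lambda_0\ge0$ with $G(x)\le p\,e^{-\lambda_0x}$ for all $x$, where $p=p(\mu)=G(0)$.

Set $\omega=1-(1+n/\rho)^{-1}$ and $\lambda=\omega\lambda_0$. Since $G(S)$ is uniform on $(0,1)$ and $p\ge e^{-n/\rho}$,
$$\mathbb Ee^{\lambda S}\le p^\omega\,\mathbb E[G(S)^{-\omega}]=\frac{p^\omega}{1-\omega}\le e\Big(1+\frac n\rho\Big)p .$$
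Finiteness of the left side forces $\lambda\hat b<1$ and $1+\lambda Y_i>0$ for all $i$. The left side then equals $(1-\lambda\hat b)^{-1}/\Pi(\lambda)$, which is at least $1/\Pi(\lambda)$. ∎

## C Proof of Proposition 1

Let $\tau$ be the last $n$ at which $|\hat\mu_{j,n}-\mu_j|>\epsilon$ for some arm $j$, or $0$ if there is none. By (2), $\mathbb E\tau\le4K\sigma^2/\epsilon^2$. After any round $r\ge r_0:=K\tau+1$, every most pulled arm has more than $\tau$ rewards, so its empirical mean is $\epsilon$-accurate.

For $r\ge r_0$, consider the deficit $\delta_r=\max_jN_j(r)-N_1(r)$.

- If $\delta_r=0$, arm $1$ is the leader and the threshold is at least $\mu_1-\epsilon$. Challengers can at most draw level, so $\delta_{r+1}=0$.
- If $\delta_r>0$, arm $1$ is a challenger and the threshold is at most $\mu_1-\Delta/2$. A win lowers the deficit by one, since no most pulled arm is then pulled. A loss raises it by at most one.

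Let $F$ be the total number of duels that arm $1$ loses against thresholds at most $\mu_1-\Delta/2$. Since $\delta_{r_0}\le r_0$, the second case occurs at most $r_0+2F$ times. Thus
$$N_k(T)\le2r_0+2F+W_k,$$
where $W_k$ counts the wins of arm $k$ against thresholds at least $\mu_1-\epsilon$ up to round $T$.

Now condition on the reward streams and apply Lemma 1(2). With $n$ rewards, arm $k$ wins at most once. Each duel relevant to $W_k$ is won with probability at most $2p_{k,n}(\mu_1-\epsilon)$. So $\mathbb EW_k$ is at most the first sum in the statement.

With $n$ rewards, arm $1$ contributes to $F$ only if $\hat\mu_{1,n}<\mu_1-\Delta/2$. It then wins each relevant duel with probability at least $p_{1,n}(\mu_1-\Delta/2)/2$, and a win increases $n$. So $\mathbb EF\le2\sum_nD_n$. ∎

## D Regret bounds of Section 3.2

### D.1 Proof of Theorem 1

Write $b=b_n$, $\rho=\rho_n$, $\eta=(a-a^\star)/2$ and $\mu=\mu_1-2\Delta$. Apply the notation of Section 3.1 to the first $n$ rewards of arm $1$, so that $Y_i=-2\Delta-\xi_i$. Let $\Pi=\Pi(1/b)$ and $\mathcal A=\{\hat b\le b-\eta\}$.

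**Step 1: change of measure.** Let $W=(1+Y/b)_+$ and $x=(H(b)-2\Delta)/b$. Then $x\in[0,1]$, since $H(b)\le m\le b$. Moreover,
$$z:=\mathbb EW=1+\frac{H(b-2\Delta)-2\Delta}{b}\ge1+x\ge e^{x/2}.$$
Let $Q$ be the law under which the $n$ rewards are i.i.d. with density $W/z$ with respect to $\nu_1$. We have $Y_+\le\xi_-$ and $W/z\le1+\xi_-/b$. Since $b\ge m\rho$,
$$\mathbb E_Q\hat b\le\rho\Big(m+\frac vb\Big)\le m\rho+a^\star=b-2\eta,\qquad \operatorname{Var}_Q\hat b\le\frac{\rho^2}{n}\,\mathbb E\Big[\xi_-^2\Big(1+\frac{\xi_-}a\Big)\Big].$$
By (A2), the variance is at most $\eta^2/2$ for $n\ge n_0$. Chebyshev's inequality gives $Q(\mathcal A)\ge1/2$, and therefore
$$\mathbb E[\Pi\mathbf 1_{\mathcal A}]=z^nQ(\mathcal A)\ge\tfrac12e^{nx/2}.\tag{3}$$

**Step 2: arm 2 stays above $\mu$.** Let $\mathcal G=\{\hat\mu_{2,j}\ge\mu\text{ for all }j\ge1\}$. Let $Z_i$ be the $i$-th reward of arm $2$ minus $\mu$, so that $\mathbb EZ_i=\Delta$. By (F1), $\mathbb E[Z_1\mathbf 1_{\mathcal G}]\ge\Delta$. Since $\Delta\le m\le\sigma$, the Cauchy–Schwarz inequality gives
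$$\mathbb P(\mathcal G)\ge\frac{\Delta^2}{\sigma^2+\Delta^2}\ge\frac{\Delta^2}{2\sigma^2}.\tag{4}$$

**Step 3: the waiting time.** Fix reward streams in $\mathcal A\cap\mathcal G$, and let $q=2b/(\eta\Pi)\in(0,\infty]$. We claim that
$$\mathbb E[N_2(T)\mid\text{streams}]\ge\frac1{4q}=\frac{\eta\Pi}{8b}.\tag{5}$$
This is clear if $q\ge1/4$, because $N_2(T)\ge1$. Suppose $q<1/4$. Items 2 and 3 of Lemma 1 give $p_{1,n}(\mu')\le q$ for all $\mu'\ge\mu$. In particular, $\hat\mu_{1,n}<\mu$.

Consider a round that starts with $N_1=n$.

- If $N_2<n$, arm $2$ wins its duel on empirical means.
- If $N_2=n$, arm $2$ is the leader and has no challenger.
- If $N_2>n$, arm $1$ faces a threshold at least $\mu$.

In every case, arm $1$ is pulled with conditional probability at most $q$. Let $j=\lfloor1/(2q)\rfloor$. By Lemma 1(1), $j\le\Pi\le e^{n/\rho}\le T-n$. With probability at least $1/2$, arm $1$ is pulled in none of the first $j$ such rounds that occur.

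On this event, $N_2(T)\ge j+1$. Indeed, if $N_1(T)\le n$, then $N_2(T)=T+1-N_1(T)\ge j+1$. If $N_1(T)>n$, then all these $j$ rounds took place, and arm $2$ was pulled in each of them as well as in round $1$. Since $j+1\ge1/(2q)$, (5) follows.

The event $\mathcal G$ is independent of the rewards of arm $1$. Combining (3), (4) and (5),
$$\mathcal R_T\ge\frac{\eta\,\Delta^3}{32\sigma^2b}\,e^{nx/2}.\qquad∎$$

### D.2 Proof of Theorem 2

We bound the two sums of Proposition 1 in turn.

**Lemma 3 (Waiting time of the best arm).** *In the setting of Theorem 2, $\sum_nD_n\le C\Delta^{-6}e^{\Lambda(\Delta/16)}<\infty$.*

*Proof.* The exponent is finite because $H(b_n)\to0$. Let $d=\Delta/2$ and $Y=-d-\xi$. As $d\downarrow0$, we have $\mathbb EY_+^2\uparrow v>am$. So we can fix $\kappa\in(0,1/4]$ and $\Delta_0\le\min(1,m/3)$ such that
$$\mathbb EY_+^2\ge am+\kappa v\qquad\text{for all }\Delta\le\Delta_0 .$$
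In this proof, "large $n$" and $o(1)$ are uniform in $\Delta\le\Delta_0$. The finitely many other values of $n$ contribute a constant, since $D_n\le e^{n/\rho_n}$.

Write $b=b_n$ and $\rho=\rho_n$. By Lemma 2,
$$D_n\le Cn\ \mathbb E\Big[\mathbf 1\Big(\sum_iY_i>0\Big)\max_{0\le\lambda\le1/\hat b}\Pi(\lambda)\Big].\tag{6}$$

We need two inequalities. First, for $0\le\lambda'<\lambda''$ and any function $h\ge0$,
$$\mathbb E\Big[\max_{\lambda'\le\lambda\le\lambda''}\Pi(\lambda)\prod_ih(Y_i)\Big]\le(n+1)\max_{\lambda\in\{\lambda',\lambda''\}}\big(\mathbb E[(1+\lambda Y)_+h(Y)]\big)^n.\tag{7}$$
This is the universal portfolio argument of Cover and Ordentlich (1996); a related mixture bound is used for bandits by Agrawal, Juneja and Koolen (2021). To prove (7), write $\lambda=(1-u)\lambda'+u\lambda''$. By convexity,
$$(1+\lambda y)_+\le(1-u)(1+\lambda'y)_++u(1+\lambda''y)_+ .$$
Expand the product over $i$, and bound each coefficient $u^j(1-u)^{n-j}$ by $1/\binom nj$. For each $j\in\{0,\dots,n\}$ there are $\binom nj$ terms, so taking expectations gives (7).

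Second, for large $n$ and $\lambda\in\{1/b,2/b\}$,
$$\mathbb E(1+\lambda Y)_+=1+\lambda\big(H(1/\lambda-d)-d\big)\le1+\lambda\big(H(1/\lambda)-d/2\big).\tag{8}$$
This holds because $H(x-d)\le H(x)+d\,\mathbb P(\xi>x-1)$ and $\mathbb P(\xi>b/2-1)\le1/2$.

We split the maximum in (6) into three ranges and bound the contribution of each to the expectation.

*Range $\lambda\ge2/b$.* This range is empty unless $\frac1n\sum_i(Y_i)_+\le b/(2\rho)$, and $b/(2\rho)\le2m/3$ for large $n$. We have $\mathbb EY_+\ge m-d\ge5m/6$ and $\mathbb EY_+^2\le v$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the probability of this event by $e^{-nm^2/(72v)}$. Since $\Pi(\lambda)\le e^{n/\rho}$ and $\rho\to\infty$, the contribution is at most $e^{-cn}$.

*Range $1/b\le\lambda\le2/b$.* This range is empty unless $\hat b\le b$. In that case $\prod_ih(Y_i)\ge1$, where
$$h(y)=\exp\big(t(b/\rho-y_+)\big),\qquad t=\kappa/b .$$
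For $\lambda\in\{1/b,2/b\}$, the same bound on $e^{-x}$ and (8) give
$$\log\mathbb E[(1+\lambda Y)_+h(Y)]\le\frac{tb}\rho+\lambda H(1/\lambda)-\frac{\lambda d}2-t\big(m-d+\lambda\mathbb EY_+^2\big)+\frac{t^2}2\big(v+\lambda\mathbb E\xi_-^3\big).$$
Now $b/\rho-m=a/\rho=(am+o(1))/b$, and $\lambda H(1/\lambda)=o(b^{-2})$. Using $\lambda\ge1/b$, the right side is at most
$$-\Big(\frac12-\kappa\Big)\frac db+\frac\kappa{b^2}\Big(am-\mathbb EY_+^2+\frac{\kappa v}2+o(1)\Big)\le-\frac d{4b}$$
for large $n$. By (7), the contribution is at most $(n+1)e^{-nd/(4b)}$.

*Range $0\le\lambda\le1/b$.* Suppose first that $H(b)>d/4$. Let $\delta=d/8=\Delta/16$, so that $(H(b)-d/2)_+\le H(b)-2\delta$. By (7) with $h=1$, and (8), the contribution is at most
$$(n+1)\exp\big(\Lambda(\delta)-n\delta/b\big).$$

Suppose now that $H(b)\le d/4$. Let $Z=\max(Y,-b)$. Then $1+Z/b=(1+Y/b)_+$, so (8) gives $\mathbb EZ\le-d/4$. By (A1), there are constants $t_0>0$ and $V\ge1/t_0$ with
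$$\mathbb E[Z^2e^{t_0Z_+}]\le\mathbb E[(|\xi|+1)^2e^{t_0\xi_-}]\le V.$$
For $t=d/(4V)\le t_0$, Taylor's formula gives
$$\mathbb E[Ze^{tZ}]\le\mathbb EZ+tV\le0,\qquad \mathbb Ee^{tZ}\le1+t\,\mathbb EZ+\frac{t^2V}2\le1-\frac{d^2}{32V}.$$
On $\{\sum_iY_i>0\}$ we have $\prod_ie^{tZ_i}\ge1$. By (7) with $h(Y)=e^{tZ}$, the contribution is at most $(n+1)e^{-nd^2/(32V)}$.

Finally, $n/b_n\ge c\sqrt n$ by (A2). Altogether, for large $n$,
$$D_n\le Cn^2\Big(e^{\Lambda(\Delta/16)-c\Delta\sqrt n}+e^{-c\Delta^2n}\Big).$$
Summing over $n$ proves the lemma. ∎

**Lemma 4 (Exploration of a suboptimal arm).** *Let $\eta\in(0,1)$, $0<\epsilon\le\Delta_k/4$ and $d=\Delta_k-\epsilon$. For $T\ge2$, set*
$$u_n=\frac{(1-\eta)^2\,nd}{\log(Tn^2)}.$$
*Suppose that, for all $n_1<n\le T$,*
$$u_n\ge\max\Big\{\rho_n(\Delta_k^++\epsilon),\ \frac{d^2+\sigma^2}{\eta^2d}\Big\}.\tag{9}$$
*Then*
$$\sum_{n=1}^T\mathbb E\min\{1,\,2Tp_{k,n}(\mu_1-\epsilon)\}\le n_1+\frac4\eta+\frac{2\sigma^2}{\epsilon^2}+\sum_{n_1<n\le T}n\,\mathbb P(\xi>u_n).$$

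*Proof.* Here $Y_i=d-\xi_i$. The terms with $n\le n_1$ contribute at most $n_1$. For $n>n_1$, we set aside two events.

The event $\{\hat b>u_n\}$ implies $\frac1n\sum_i(Y_i)_+>\mathbb EY_++\epsilon$. Since $\operatorname{Var}(Y_+)\le\sigma^2$, its probabilities sum to at most $2\sigma^2/\epsilon^2$ by (2). The event $\{\max_{i\le n}\xi_i>u_n\}$ has probability at most $n\,\mathbb P(\xi>u_n)$.

Outside these events, $\lambda=(1-\eta)/u_n$ satisfies $1-\lambda\hat b\ge\eta$ and $1+\lambda Y_i\ge\eta$. Lemma 1(3) and the identity $(1+x)^{-1}=1-x+x^2/(1+x)$ then give
$$p_{k,n}(\mu_1-\epsilon)\le\frac1\eta\prod_{i=1}^n\Big(1-\lambda Y_i+\frac{\lambda^2Y_i^2}\eta\Big).$$
The right side is positive for every sample. By (9), $\lambda\mathbb EY^2/\eta\le\eta d$. So its expectation is at most
$$\eta^{-1}e^{-n\lambda(1-\eta)d}=\frac1{\eta Tn^2}.$$
Multiplying by $2T$ and summing over $n$ gives at most $4/\eta$. ∎

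**End of the proof of Theorem 2.** Take $\eta=1/2$ and $\epsilon=\Delta/4$. For $n\le T$,
$$u_n\ge\frac{n\Delta_k}{16\log T}.\tag{10}$$
Since $\rho_n\le C\sqrt n$ and $\Delta_k^+\le\Delta_k+m$, condition (9) holds with $n_1=C\Delta^{-2}\log^2T$. For every $y>0$, we have $\sum_nn\,\mathbb P(\xi>yn)\le\sigma^2/y^2$. So the last sum in Lemma 4 is also at most $C\Delta^{-2}\log^2T$. Proposition 1 and Lemma 3 complete the proof. ∎

### D.3 Proof of Theorem 3

**Lemma 5 (From winning probabilities to pulls).** *Let $\epsilon,\delta>0$, and let $f$ be deterministic and eventually non-decreasing. Suppose that, almost surely:*

- *arm $k$ is pulled infinitely often;*
- *for all large $n$, with $n$ rewards it beats every threshold $\mu\le\mu_1+\epsilon$ with probability at least $e^{-f(n)}$.*

*If $n_T\to\infty$, $n_T\le\log^2T$ and $f(n_T)\le(1-\delta)\log T$ for large $T$, then $\mathbb E[N_k(T)]\ge(1-o(1))\,n_T$.*

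*Proof.* Call a round *favourable* if arm $k$ is a challenger, has at most $n_T$ rewards, and has conditional winning probability at least $T^{\delta-1}$. At most $n_T$ favourable rounds are won. So the expected number of favourable rounds is at most $n_TT^{1-\delta}=o(T)$.

After round $r$, the leader has at least $r/K$ rewards. By the strong law of large numbers, the threshold is eventually at most $\mu_1+\epsilon$. Hence, almost surely for large $T$, the event $\{N_k(T)\le n_T\}$ makes every round between $T/2$ and $T$ favourable. By Markov's inequality, the probability of this event tends to $0$. ∎

**Lower bounds (items 1 and 2).** Fix $k\ge2$, $\delta\in(0,1/2)$ and $0<\epsilon<\delta\Delta_k$. Use the threshold $\mu_1+\epsilon$, so that $Y_i=\Delta_k+\epsilon-\xi_i$. Almost surely,
$$\sum_{i\le n}Y_i+\|Y\|_2\sim n(\Delta_k+\epsilon).$$

For item 1, we may assume $\gamma>0$. An arm that is pulled finitely often is eventually a challenger in every round, and Lemma 1(1) shows that this has probability zero. By the strong law, $\hat b\ge(1-o(1))\rho_n\Delta_k^+$ almost surely. By items 2 and 4 of Lemma 1, we can apply Lemma 5 with $M=\gamma\Delta_k^+$ and
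$$f(n)=\frac{(1+\delta)\,n\Delta_k}{M(\log n)^{1/\beta}},\qquad n_T=\frac{(1-2\delta)ML_T}{\Delta_k}.\tag{11}$$
Indeed, $f(n_T)\sim(1+\delta)(1-2\delta)\log T$. Letting $\delta\to0$ gives
$$\liminf_{T\to\infty}\frac{\Delta_k\,\mathbb E[N_k(T)]}{L_T}\ge M.\tag{12}$$
If $\rho_n\ge n^r$, use instead $f(n)=Cn^{1-r}$ and $n_T=c(\log T)^{1/(1-r)}$.

For item 2, the bonus is at least the threshold. So the event $\{\sum_iE_iY_i\le0\}$ implies a win against every threshold at most $\mu_1+\epsilon$. Let $i^*$ index the largest reward, and let $g=-Y_{i^*}$. By (A3), for each $s'\in(0,s)$ there is $c>0$ such that, for large $n$,
$$\mathbb P\Big(\max_{i\le n}\xi_i\le s'(\log n)^{1/\beta}\Big)\le\exp(-n^c).$$
The Borel–Cantelli lemma gives $g\ge(s-o(1))(\log n)^{1/\beta}$ almost surely. Repeat the proof of Lemma 1(4), with $E_{i^*}g$ in place of $E_0\hat b$. Since $\sum_{i\ne i^*}Y_i=\sum_iY_i+g$, we obtain for large $n$
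$$-\log\mathbb P\Big(\sum_iE_iY_i\le0\ \Big|\ Y\Big)\le1+\frac{\sum_iY_i+\|Y\|_2}{g}.$$
Thus Lemma 5 applies with (11) and $M=s$, and (12) holds with $M=s$.

**Item 3.** Let $M=\max\{\gamma\Delta_k^+,s\}$. Both arguments above apply to RDS, so (12) holds with this $M$. It remains to prove the reverse inequality.

Fix $\delta>0$, and set $\Delta=\min(\Delta_0,\min_{j\ge2}\Delta_j)$. With $u_n$ as in Lemma 4, let
$$n_1=\big\lceil(1+2\delta)ML_T/\Delta_k\big\rceil,\qquad\phi_n=u_n/(\log n)^{1/\beta}.$$
As $T\to\infty$, $\phi_{n_1}\to(1-\eta)^2(1+2\delta)Md/\Delta_k$. Choose $\eta$ and $\epsilon\le\Delta/4$ so small that this limit exceeds $(1+\delta)M$, and that $(1+\delta)M>\gamma(\Delta_k^++\epsilon)$.

For large $T$, the ratio $\phi_n/\sqrt n$ increases on $n\ge n_1$. Indeed, the derivative of its logarithm with respect to $\log n$ is $\frac12-\frac{2}{\log(Tn^2)}-\frac1{\beta\log n}>0$. Therefore
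$$u_n\ge(1+\delta)M\sqrt{n/n_1}\,(\log n)^{1/\beta}\qquad(n\ge n_1),$$
and (9) holds.

Since $M\ge s$, (A3) now gives constants $c\in(0,1)$ and $C$ such that, for large $T$, $\mathbb P(\xi>u_n)\le n^{-1-c}$ when $n>n_1$, and $\mathbb P(\xi>u_n)\le n^{-3}$ when $n>Cn_1$. The last sum in Lemma 4 is thus $O(n_1^{1-c})$. By Proposition 1 and Lemma 3, $\mathbb E[N_k(T)]\le(1+o(1))n_1$. Let $\delta\to0$.

**Item 4.** The lower bound follows from item 1. For the upper bound, take $\Delta$ as in item 3, $\eta=1/2$ and $\epsilon=\Delta/4$. By (10), condition (9) holds with $n_1=C(\log T)^{\alpha/(\alpha-1)}$. The last sum in Lemma 4 is $O\big((\log T)^\alpha n_1^{2-\alpha}\big)=O(n_1)$. Proposition 1 and Lemma 3 conclude. ∎

## E Proofs of the corollaries

We repeatedly use that $H(x)/x$ is non-increasing on $(0,\infty)$.

**Corollary 1.** For necessity, take $n\ge n_0$ with $J_n(a)\ge1$, so that $H(b_n)\ge a/n$. With $\Delta_0$ from the definition of gap-polynomial, let
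$$\Delta=\min\{\Delta_0,H(b_n)/4\},\qquad T=\lceil n+e^{n/\rho_n}\rceil .$$
Then $1/\Delta$, $b_n$ and $\log T$ are all $O(n)$. Comparing Theorem 1 with the polynomial upper bound gives $e^{J_n(a)/4}\le n^{O(1)}$, which is (1).

For sufficiency, (1) and $n/b_n\ge c\sqrt n$ give, as $\delta\to0$,
$$\Lambda(\delta)\le\sup_n\big(C+C\log n-c\delta\sqrt n\big)_+=O(\log(1/\delta)).$$
Apply Theorem 2. ∎

**Corollary 2.** We have $\mathbb P(\xi>x+1)\le H(x)=\int_x^\infty\mathbb P(\xi>y)\,dy$. So (A3) gives $-\log H(x)\sim(x/s)^\beta$.

In item 1, it follows that $H(b_n)=n^{-\theta+o(1)}$ for every fixed $a$. Only values $n\le\delta^{-1/\theta+o(1)}$ contribute to $\Lambda(\delta)$, and each contributes at most $n^{1-\theta+o(1)}$. Hence $\Lambda(\delta)\le\delta^{1-1/\theta+o(1)}$, and Theorem 2 gives the upper bound for RDS.

For the lower bound, fix $\epsilon\in(0,1)$ and take $n=\lceil\Delta^{-(1-\epsilon)/\theta}\rceil$. Then $H(b_n)/\Delta\to\infty$. Theorem 1 at $T=\lceil n+e^{n/\rho_n}\rceil$, where $\log T=O(n)$, gives $\log\Gamma(\Delta)\ge n^{1-\theta+o(1)}$. Let $\epsilon\to0$.

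For item 2, suppose that $\rho_n\le\gamma(\log n)^{1/\beta}$ along a subsequence, with $0<\gamma<s/m$. Along it, $J_n(a)\ge n^{1-(m\gamma/s)^\beta+o(1)}$, which contradicts Corollary 1. The regret bound then follows from Theorem 3(1). ∎

**Corollary 3.** Condition (1) is unchanged when $\xi$ and $a$ are rescaled together, so we normalize the noise.

*Gaussian noise.* For $\xi\sim\mathcal N(0,1)$, we have $m=1/\sqrt{2\pi}$, $v=1/2$, $a^\star=m\pi$ and $s=\sqrt2$. Set $t_n=\rho_n-2\sqrt{\pi\log n}+\pi$. Then
$$m\rho_n+a=\sqrt{2\log n}+mt_n+(a-a^\star).$$
Also $H(x)\sim e^{-x^2/2}/(\sqrt{2\pi}\,x^2)$. So at $x=\sqrt{2\log n}+u$, with $u$ fixed,
$$nH(x)/x=\exp\big(-(u+o(1))\sqrt{2\log n}\big).$$
If $t>0$, then (1) holds for $a$ slightly below $a^\star$. If $t<0$, it fails for $a$ slightly above $a^\star$. Apply Corollary 1.

*Exponential noise.* Let $\xi+1$ be standard exponential. Then $m=1/e$, $s=\beta=1$, and $H(x)=e^{-1-x}$ for $x\ge0$. With $y=\rho_n/e$, we get $J_n(a)=\Theta\big(n/(ye^y)\big)$ for every $a>0$. Thus (1) is equivalent to $y\ge\log n-2\log\log n-O(1)$.

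In both models, the stated tuning is gap-polynomial and has $\gamma=s/m$. Since $\Delta_k^+\ge m$, Theorem 3(3) matches the lower bound of Corollary 2(2).

*Pareto-type noise.* Here $H(x)=\Theta(x^{1-\alpha})$, so $J_n(a)=\Theta(n\rho_n^{-\alpha})$. This gives the stated condition, which implies $\rho_n\ge n^r$ eventually for each $r<1/\alpha$. Items 1 and 4 of Theorem 3 give the regret bounds. ∎

**Corollary 4.** For item 1, let $\xi=BE-q$, where $B$ is Bernoulli with parameter $q$ and $E$ is an independent standard exponential variable. This noise is light-tailed, with $s=\beta=1$ and $m\le q$. Corollary 2(2) forces $\liminf\rho_n/\log n\ge1/q$ for every $q\in(0,1)$. Theorem 3(1), which does not use (A3), then gives the regret bound. Conversely, every light-tailed noise has $H(x)\le Ce^{-cx}$ for $x\ge0$. So $\rho_n/\log n\to\infty$ implies $J_n(a)\to0$.

For item 2, $J_n(a)\le n\sigma^2/(m\rho_n)^2=O(\log n)$. Corollary 1 and Theorem 2 give the claims for RDS. Conversely, Corollary 3(3) with $\alpha\downarrow2$ forces $\rho_n\ge n^r$ eventually for every $r<1/2$. Apply Theorem 3(1). ∎

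**Corollary 5.** Since $\xi$ is unbounded above, $H(b)>0$. For large $T$, apply Theorem 1 with $n=\lfloor\rho\log(T/2)\rfloor$, and use $H(b)-2\Delta\ge H(b)/2$. ∎
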